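\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\trim}{\operatorname{trim}}

\begin{document}
\title{On Predicting Label Proportions at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Learning from Label Proportions} (LLP), the learner sees bags of instances together with the fraction of positive labels in each bag. Yu, Choromanski, Kumar, Jebara and Chang proved that, for a class of VC dimension $d$ and bags of size $r$, proportions can be predicted with excess error $\epsilon$ from $O((d\ln(r/\epsilon)+\ln(1/\delta))/\epsilon^2)$ bags. Their theorem allows any Lipschitz loss and any dependence inside a bag. We find the optimal bound under the same assumptions. If the best hypothesis has error at most $\tau$, it is
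\[
\Theta\Big(\frac{\tau+\epsilon}{\epsilon^2}\big(d+\ln\tfrac1\delta\big)\Big)
\]
for every bag size. The learner minimizes the empirical proportion risk on random subsamples and trims the resulting predictions. We also show that, once $r\ge2$, this rate is unattainable by learners that average a fixed instance predictor over the bag, even an improper or real-valued one. For them $d$ must be replaced by $d\ln\frac1{\tau+\epsilon}$, and this is tight. Finally, for realizable labels and conditionally independent instances, we learn the instance labels from $O((d+\ln(1/\delta))/\epsilon)$ bags, which is again optimal.
\end{abstract}

\section{Introduction}

Labels often reach the analyst only as group totals. A school reports its pass rate, and an advertising platform reports the share of clicks in a campaign that led to a purchase. Such groups can be very large, and their members are rarely independent. How many groups are needed to learn from them, and does their size matter?

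Yu et al.\ \cite{yu} approached this question in two steps, by analyzing \emph{Empirical Proportion Risk Minimization} (EPRM). Their main theorem concerns an arbitrary distribution over bags of size $r$, a 1-Lipschitz loss, and a class of VC dimension $d$. It states that, with probability $1-\delta$, the true proportion error exceeds the empirical one by at most $\epsilon$ when the number of bags satisfies
\begin{equation}\label{eq:yu}
m\ge \frac{64}{\epsilon^2}\Big(2d\ln\frac{12r}{\epsilon}+\ln\frac4\delta\Big).
\end{equation}
Their second step passes from proportions to instance labels under further assumptions.

Our first and main result replaces \eqref{eq:yu} by matching upper and lower bounds (Section~\ref{sec:bag}). Suppose that the best hypothesis has proportion error at most $\tau$, and put $\kappa=\tau+\epsilon$. Up to universal constants, the worst-case number of bags needed for excess error $\epsilon$ is as follows.
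\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l}
\hline
Output of the learner & Number of bags & Attained by\\\hline
Any proportion predictor, $r\ge1$ & $\frac{\kappa}{\epsilon^2}\big(d+\ln\frac1\delta\big)$ & trimmed EPRM\\
An instance-level predictor, $r\ge2$ & $\frac{\kappa}{\epsilon^2}\big(d\ln\frac4\kappa+\ln\frac1\delta\big)$ & EPRM\\\hline
\end{tabular}
\end{center}
Neither bound grows with $r$. For $r=1$ the two kinds of predictor coincide, so the gap between the rows opens at $r=2$.

Our second result concerns instance labels (Section~\ref{sec:instance}). In the conditionally independent model of \cite{yu}, with realizable labels, a bag of any size is worth at least a constant fraction of a labeled example. We then discuss variable bag sizes (Section~\ref{sec:size}) and applications (Section~\ref{sec:app}). Section~\ref{sec:case} presents the example that separates the two rows of the table.

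\section{Related Works}

\textbf{Bounds for LLP.}
The proof of \eqref{eq:yu} builds on the analysis of multiple instance learning in \cite{sabato}. In the realizable case, the first step in the proof of Theorem~1 of Li et al.\ \cite{li} shows that $O((d\ln r\ln(1/\epsilon)+\ln(1/\delta))/\epsilon)$ bags suffice for EPRM to predict proportions. Rademacher bounds for dependent bags appear in \cite{sabato,ma}. A routine contraction argument gives $O((d+\ln(1/\delta))/\epsilon^2)$, and we claim no novelty for that bound, which is the case $\tau=1$ of the table. The instance-level guarantees of \cite{easy,li,busa,apple} assume that all instances are independent draws from one distribution.

\textbf{Optimal binary classification.}
For $r=1$, the optimal realizable rate is due to Hanneke \cite{hanneke}, following Simon \cite{simon}. We use Hanneke's recursion in Section~\ref{sec:instance}. The optimal rate at every noise level was obtained recently by Mathiasen, Qian and Zhivotovskiy \cite{mqz}, which is the closest work to ours. For the absolute loss, their theorem can be applied to the classifiers ``the predicted proportion exceeds $t$'', with $t$ uniform in $[0,1]$. These have VC dimension $O(d\ln(2r))$, so this gives $O(\kappa\epsilon^{-2}(d\ln(2r)+\ln(1/\delta)))$ bags. We remove the factor $\ln(2r)$ and allow every Lipschitz loss.

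\textbf{Borrowed techniques.}
Comparing the retained and omitted points of a random half-sample through a Rademacher sum is the key step of \cite{mqz}. Hanneke and Shaeiri \cite{hs} combine this comparison with a truncated loss to analyze bagging; see also \cite{larsen,montasser}. The passage from leave-one-out bounds to high probability bounds is due to \cite{acsz}, and to \cite{mqz} in the form needed here. Offset Rademacher sums come from \cite{lrs,zh}. What we add is a trimming rule for real-valued predictions and a multiscale offset inequality whose error term the trimming pays for exactly.

The lower bound for unrestricted learners is classical \cite{dgl}. Logarithmic lower bounds for \emph{proper} learners appear in \cite{bhmz,hlz} and rest on the difficulty of finding a rare point among many. Our bags force that search on every instance-level predictor, proper or not.

\section{The Learning Setting: Arbitrarily Dependent Bags}\label{sec:setting}

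Let $\cH\subseteq\{0,1\}^{\cX}$ have VC dimension $1\le d<\infty$. A bag is a tuple $B=(x_1,\dots,x_r)$, and $\mu_B$ is its empirical distribution. For $g:\cX\to[0,1]$ we write $g(B)=\frac1r\sum_j g(x_j)$. A map $B\mapsto g(B)$ of this form is an \emph{instance-level predictor}.

An example is a pair $z=(B,y)$, where $y\in[0,1]$ is the reported proportion. The training set $S=(z_1,\dots,z_m)$ is drawn \emph{iid} from an arbitrary distribution $D$. As in the proof of \eqref{eq:yu}, the loss $L:[0,1]^2\to[0,1]$ is 1-Lipschitz in its first argument. Writing $\ell(h,z)=L(h(B),y)$, we have
\begin{equation}\label{eq:lip}
|\ell(h,z)-\ell(h',z)|\le\mu_B(h\ne h').
\end{equation}
A general \emph{proportion predictor} $G$ assigns to each bag a distribution $G(B)$ on $[0,1]$, and its loss is $\ell(G,z)=\E_{u\sim G(B)}L(u,y)$. We denote the expected and empirical losses by $\er_D$ and $\er_S$, and put $L^*=\inf_{h\in\cH}\er_D(h)$.

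The letters $C,c$ denote positive universal constants whose values may change, and $\sigma_i$ are independent uniform signs. We make the usual measurability assumptions.

\section{The Framework: Trimmed Proportion Risk Minimization}\label{sec:framework}

For a sample $S$, let $K(S)=\min_{h\in\cH}\sum_{z\in S}\ell(h,z)$. EPRM returns a minimizer $h_S$. Ties are broken by any fixed rule that ignores the order of $S$. Running EPRM on subsamples gives many predictions for a new bag, and we discard a small part of them as follows.

\begin{definition}
Let $p$ be a probability distribution on points $u_1<\dots<u_k$ of $[0,1]$, and let $0<\theta<1/2$. For $j=1,\dots,k$ set
\[
\rho(u_j)=\min\Big\{p(u_j),\ \theta(1+u_j)-\sum_{i<j}\rho(u_i)\Big\}.
\]
Then $\trim_\theta(p)$ is the measure $p-\rho$, normalized to have mass one.
\end{definition}

One can picture a walk from $-1$ to $1$ that accumulates debt at rate $\theta$ and pays off as much as possible from each atom it meets.

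\begin{definition}
Let $p_S(B)$ be the law of $h_{S'}(B)$, where $S'$ keeps each example of $S$ independently with probability $1/2$. Put
\[
G_S(B)=\trim_{\theta(S)}\big(p_S(B)\big),\qquad \theta(S)=\frac18\sqrt{\frac{d}{K(S)+d}} .
\]
Given $m\ge2$ examples, let $n=\lfloor m/2\rfloor$ and $S_t=(z_1,\dots,z_t)$. \emph{Trimmed EPRM} outputs the mixture $\widehat G=\frac1n\sum_{t=n}^{2n-1}G_{S_t}$.
\end{definition}

The learner needs neither $L^*$ nor $\delta$. It also need not enumerate all subsamples. We show in the appendix that $p_S(B)$ may be replaced by the empirical law of $m^2$ draws, so one randomized prediction costs $m^2+1$ calls to EPRM.

\section{Optimal Generalization Error for the Bag Proportions}\label{sec:bag}

We begin with EPRM itself. The following bound uses standard tools and serves as the benchmark for the main theorem.

\begin{theorem}\label{thm:eprm}
Let $0\le\tau\le1$, $0<\epsilon,\delta<1$ and $\kappa=\tau+\epsilon$, and suppose that
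\[
m\ge C\frac{\kappa}{\epsilon^2}\Big(d\ln\frac4\kappa+\ln\frac1\delta\Big).
\]
With probability at least $1-\delta$, every $h\in\cH$ with $\er_S(h)\le\tau$ has $\er_D(h)\le\er_S(h)+\epsilon$. Also, if $L^*\le\tau$, then $\er_D(h_S)\le L^*+\epsilon$ with probability at least $1-\delta$.
\end{theorem}

For $\tau=1$ this is \eqref{eq:yu} without its logarithmic factor. A logarithm remains when the error is small, and our main theorem removes it.

\begin{theorem}\label{thm:main}
For every bag size, every distribution $D$, every loss as in Section~\ref{sec:setting}, and all $m\ge2$ and $0<\delta<1$, with probability at least $1-\delta$,
\[
\er_D(\widehat G)\le L^*+C\left(\sqrt{\frac{L^*\,(d+\ln(1/\delta))}{m}}+\frac{d+\ln(1/\delta)}{m}\right).
\]
If $L$ is convex in its first argument, the same bound holds for the deterministic predictor that outputs the mean of $\widehat G(B)$.
\end{theorem}

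\begin{corollary}\label{cor:main}
If $L^*\le\tau$, then $C\frac{\tau+\epsilon}{\epsilon^2}(d+\ln\frac1\delta)$ bags suffice for error $L^*+\epsilon$. In the realizable case, $C(d+\ln\frac1\delta)/\epsilon$ bags suffice.
\end{corollary}

Theorem~\ref{thm:main} rests on three lemmas. All proofs are in the appendix. The first lemma says that trimming caps the loss at some level $s$ and also saves a multiple of $s^2$, although the trimming rule does not know the true proportion.

\begin{lemma}\label{lem:trim}
For every $p$ and $\theta$ as in Definition~1 and every 1-Lipschitz $\psi:[0,1]\to[0,1]$, there is $s\in[0,1]$ such that
\[
(1-2\theta)\,\E_{\trim_\theta(p)}\psi\le\E_p\min\{\psi,s\}-\tfrac12\theta s^2 .
\]
\end{lemma}

The second says that this saving pays for the complexity of the capped losses. Resolving proportions at scale $s$ requires entropy of order $d\ln(2/s)$, which is the source of the factor $\ln r$ in \eqref{eq:yu}. For losses capped at $s$ this entropy is weighted by $s$, and the sum over dyadic scales converges.

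\begin{lemma}\label{lem:multi}
Let $B_1,\dots,B_n$ be bags and $s_1,\dots,s_n\in[0,1]$. Let $a_i:\cH\to[0,s_i]$ satisfy $|a_i(h)-a_i(h')|\le\mu_{B_i}(h\ne h')$. For every $\lambda>0$,
\[
\E\max_{h\in\cH}\sum_{i=1}^n(\sigma_i-\lambda)a_i(h)\le\lambda\sum_{i=1}^n s_i^2+\frac{172\,d}{\lambda}.
\]
\end{lemma}

Together they give a leave-one-out bound that holds for every sample.

\begin{lemma}\label{lem:loo}
Let $S=(z_1,\dots,z_n)$ be any sample, and let $S_{-i}$ omit $z_i$. Then
\[
\sum_{i=1}^n\ell(G_{S_{-i}},z_i)\le K(S)+C\sqrt{d\,(K(S)+d)} .
\]
\end{lemma}

Both theorems are tight. Call a learner \emph{$(\tau,\epsilon,\delta)$-accurate} if, for every distribution over labeled bags of size $r$ with $L^*\le\tau$, its output has error at most $L^*+\epsilon$ with probability at least $1-\delta$. The learner may be randomized.

\begin{theorem}\label{thm:lower}
Let $L(u,y)=|u-y|$, $d\ge2$, $0<\delta\le1/8$, $\tau\ge0$, $\epsilon>0$ and $\kappa=\tau+\epsilon\le c$.

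(a) For every $r\ge1$ and every class of VC dimension $d$, a $(\tau,\epsilon,\delta)$-accurate learner needs at least $c\frac{\kappa}{\epsilon^2}(d+\ln\frac1\delta)$ bags.

(b) There is a class of VC dimension $d$, depending only on $d$, with the following property. For every $r\ge2$, a $(\tau,\epsilon,\delta)$-accurate learner that outputs an instance-level predictor needs at least $c\frac{\kappa}{\epsilon^2}(d\ln\frac4\kappa+\ln\frac1\delta)$ bags.
\end{theorem}

Part (b) allows any function $g:\cX\to[0,1]$ as output. In particular, no vote or average of classifiers taken instance by instance attains the rate of Theorem~\ref{thm:main}.

\section{From Bag Proportions to Instance Labels}\label{sec:instance}

In this section $L$ is the absolute loss and $y$ is the actual fraction of positive labels in the bag. We revisit two of the models of \cite{yu}.

\subsection{Nearly Pure Bags}

Every value in the support of $\widehat G(B)$ equals $h(B)$ for some $h\in\cH$. To label a new bag, draw a value from $\widehat G(B)$ and apply such an $h$. The counting argument in Lemma~1 of \cite{yu} then gives the following.

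\begin{corollary}\label{cor:pure}
Let $\Delta=(d+\ln(1/\delta))/m$. With probability at least $1-\delta$, the expected fraction of misclassified instances in a new bag is at most $2\,\E\min\{y,1-y\}+L^*+C(\sqrt{L^*\Delta}+\Delta)$.
\end{corollary}

\subsection{Conditionally Independent Instances}

Suppose that each bag is generated by drawing a distribution $Q$ on $\cX$ from an arbitrary mixing law, and then drawing $r$ instances \emph{iid} from $Q$. Suppose also that the labels are given by some $h^*\in\cH$. Let $P=\E Q$ be the law of one instance, and let $E_h=\{x:h(x)\ne h^*(x)\}$. The analysis of this model in \cite{yu} requires either purity or a hypothesis that matches the class prior of every component. Under realizability we need neither.

\begin{theorem}\label{thm:instance}
In this model, for every $r$, a majority vote $\widehat g$ of EPRM solutions on fixed subsamples satisfies, with probability at least $1-\delta$,
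\[
P(\widehat g\ne h^*)\le C\,\frac{d+\ln(1/\delta)}{m}.
\]
For $d\ge2$, $\epsilon\le c$ and $\delta\le1/8$, the resulting sample complexity $O((d+\ln(1/\delta))/\epsilon)$ is optimal in this model, for every class and every $r$.
\end{theorem}

The upper bound follows from Hanneke's recursion and the next lemma.

\begin{lemma}\label{lem:local}
Fix $W\subseteq\cX$. With probability at least $1-\delta$ over $n$ bags from this model, every $h\in\cH$ that matches all $n$ proportions satisfies
\[
P(W\cap E_h)\le\frac{P(W)}{300}+C_0\frac{d+\ln(1/\delta)}{n},
\]
where $C_0\ge1$ is a universal constant.
\end{lemma}

Here the bag size cancels. Large bags multiply the number of labelings by $r^{O(d)}$, but a labeling that is wrong on a constant fraction of a bag matches its proportion only with probability $r^{-\Omega(1)}$.

\section{Bags of Variable Size}\label{sec:size}

The proofs of Theorems~\ref{thm:eprm} and~\ref{thm:main} use a bag only through the finitely supported probability measure $\mu_B$. They therefore hold unchanged when the bag size is random, unbounded, or correlated with the instances and labels, and when instances carry unequal weights. The extension of \eqref{eq:yu} in \cite{yu} depends on the average bag size, whereas here even the expected size may be infinite. Theorem~\ref{thm:instance} is claimed only for a common bag size.

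\section{Applications}\label{sec:app}

\textbf{Population proportions.}
As observed in \cite{yu}, the published figure may describe a whole population of which the bag is only a sample. Suppose that $B$ is drawn \emph{iid} from a population $Q$ and that $y=Q(h^*=1)$ with $h^*\in\cH$. For $L(u,y)=\frac12(u-y)^2$ we have $L^*\le1/(8r)$. Theorem~\ref{thm:main} then gives a deterministic predictor for new populations with mean squared error $O(1/r+(d+\ln(1/\delta))/m)$.

\textbf{Privacy.}
Larger groups are often expected to hide individual labels better. By Theorem~\ref{thm:instance}, this can fail when exact proportions are released and labels are determined by the attributes through a known VC class. The number of groups that suffices to recover most labels does not grow with the group size.

\section{A Case Study: Bags Along an Odd Cycle}\label{sec:case}

We now describe the example behind Theorem~\ref{thm:lower}(b). Let $\cX=\{o\}\cup([d]\times\mathbb N)$, where $\mathbb N=\{1,2,\dots\}$. For $v\in\mathbb N^d$ define
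\[
h_v(o)=0,\qquad h_v(b,j)=\big(j+\mathbf 1[j\ge v_b]\big)\bmod 2 .
\]
Up to a fixed flip of labels, this is a product of $d$ classes of thresholds, so its VC dimension is $d$.

Fix $r\ge2$ and an odd $N\ge3$, and let $\alpha=\lfloor r/2\rfloor/r\in[1/3,1/2]$. For each $b\in[d]$, form a cycle by setting $x_{b,0}=x_{b,N}=o$ and $x_{b,j}=(b,j)$ for $0<j<N$. For $j\in[N]$, the bag $B_{b,j}$ has $\lfloor r/2\rfloor$ copies of each of $x_{b,j-1}$ and $x_{b,j}$, and one more copy of $o$ if $r$ is odd. Its proportion is $\alpha$.

For $v\in[N]^d$ and $0\le\gamma\le1$, the distribution $D_v$ gives $B_{b,j}$ probability
\[
w\,(1-\gamma\mathbf 1[j=v_b]),\qquad w=\frac1{2dN}.
\]
The remaining mass goes to the bag $(o,\dots,o)$, whose proportion is $0$.

Each bag on a cycle asks its two endpoints to have opposite labels. As the cycle is odd, an instance-level predictor must err somewhere, and it can be near optimal only by finding the rare edges.

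\begin{lemma}\label{lem:cycle}
Let $\beta=\alpha/(2N)$. Under $D_v$ and the absolute loss, $L^*=(1-\gamma)\beta$. Moreover, every $g:\cX\to[0,1]$ determines a vector $\widehat v\in[N]^d$ such that, for all $v\in[N]^d$,
\[
\er_{D_v}(g)\ge L^*+\frac{\gamma\beta}{2d}\,\big|\{b:\widehat v_b\ne v_b\}\big| .
\]
\end{lemma}

A general proportion predictor avoids this search, since it can answer $\alpha$ on every edge.

\section{Conclusion}

We have determined, up to universal constants, the number of arbitrarily dependent bags needed to predict label proportions at every noise level. It equals the sample complexity of binary classification. EPRM loses a logarithmic factor at low noise, and so does every learner that outputs an instance-level predictor. We have not optimized the constants, and for nonconvex losses our optimal predictor is randomized. Our optimal bound for instance labels assumes realizability, and we leave its noisy counterpart open.

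\section{Appendix}

\subsection{Tools}

We use Haussler's bound \cite{haussler}. For every finitely supported probability measure $Q$ on $\cX$ and $0<\eta\le1$, the class $\cH$ contains an $\eta$-net for the distance $Q(h\ne h')$ of size at most $e(d+1)(2e/\eta)^d\le(30/\eta)^d$.

We also use the martingale Chernoff bounds. Let $X_t\in[0,1]$ be a finite adapted sequence, let $\bar X_t$ be the conditional mean of $X_t$ given the past, and fix $0<\lambda\le1$. Each of the inequalities
\begin{equation}\label{eq:chernoff}
\sum X_t\le(1+\lambda)\sum\bar X_t+\frac{\ln(1/\delta)}{\lambda},\qquad
(1-\lambda)\sum\bar X_t\le\sum X_t+\frac{\ln(1/\delta)}{\lambda}
\end{equation}
holds with probability at least $1-\delta$. Indeed, $e^x\le1+x+x^2$ for $|x|\le1$, so the conditional mean of $e^{\pm\lambda X_t}$ is at most $e^{(\pm\lambda+\lambda^2)\bar X_t}$, and Markov's inequality applies.

\begin{lemma}\label{lem:one}
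Let $\mu_1,\dots,\mu_n$ be finitely supported nonnegative measures on $\cX$, and put $M=\sum_i\mu_i(\cX)$. Let $s>0$, and let $a_i:\cH\to[0,s]$ satisfy $|a_i(h)-a_i(h')|\le\mu_i(h\ne h')$. For $\lambda>0$ and $0<\eta\le1$, the variable $Z=\max_h\sum_i(\sigma_i-\lambda)a_i(h)$ satisfies
\[
\E\exp\Big(\frac{\lambda}{5s}(Z-2\lambda\eta M)\Big)\le(30/\eta)^{5d/2}.
\]
\end{lemma}

\begin{proof}
Let $Q=\sum_i\mu_i/M$, or any point mass if $M=0$. Then
\[
\sum_i|a_i(h)-a_i(h')|\le MQ(h\ne h'),\qquad \sum_i(a_i(h)-a_i(h'))^2\le sMQ(h\ne h').
\]
For $j\ge0$, let $\pi_jh$ be a nearest point to $h$ in a Haussler net of radius $\eta4^{-j}$. Define
\[
Z_0=\max_h\sum_i(\sigma_i-\lambda)a_i(\pi_0h),\qquad
Z_j=\max_h\sum_i\sigma_i\big(a_i(\pi_jh)-a_i(\pi_{j-1}h)\big)\quad(j\ge1).
\]
Since $Q$ has finite support, $a_i(\pi_jh)=a_i(h)$ for all $i$ and $h$ once $j$ is large. Hence only finitely many $Z_j$ are nonzero, and $Z\le\lambda\eta M+\sum_{j\ge0}Z_j$.

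Put $t=\lambda/(5s)$ and $\Lambda=\ln(30/\eta)$. For $a\in[0,s]$ we have $\E e^{2t(\sigma_i-\lambda)a}\le e^{2t^2a^2-2t\lambda a}\le1$, so $\ln\E e^{2tZ_0}\le d\Lambda$. For $j\ge1$, the maximum defining $Z_j$ is over at most $(30\cdot4^j/\eta)^{2d}\le e^{(2+j)d\Lambda}$ vectors, each of squared norm at most $5sM\eta4^{-j}$. Therefore
\[
\ln\E e^{2^{j+1}tZ_j}\le(2+j)d\Lambda+10t^2sM\eta=(2+j)d\Lambda+2t\lambda\eta M .
\]
H\"older's inequality with weights $2^{-j-1}$, $j\ge0$, gives $\ln\E e^{t\sum_jZ_j}\le\frac52d\Lambda+t\lambda\eta M$.
\end{proof}

\begin{lemma}\label{lem:unif}
Fix $W\subseteq\cX$ and $0<\lambda,\eta\le1$. Let $a(h,z)\in[0,1]$ satisfy $|a(h,z)-a(h',z)|\le\mu_B(W\cap\{h\ne h'\})$. For an iid sample of size $m$, put $M=\sum_i\mu_{B_i}(W)$. With probability at least $1-\delta$, for all $h\in\cH$,
\[
(1-\lambda)m\,\E a(h,z)\le(1+\lambda)\sum_ia(h,z_i)+2\lambda\eta(M+\E M)+\frac{25d\ln(30/\eta)+10\ln(1/\delta)}{\lambda}.
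\]
\end{lemma}

\begin{proof}
Let $\Phi=\sup_h[(1-\lambda)m\E a(h,z)-(1+\lambda)\sum_ia(h,z_i)]-2\lambda\eta(M+\E M)$. Take an independent copy $(z_i')$ of the sample, with corresponding mass $M'$. By Jensen's inequality and random swaps of $z_i$ with $z_i'$, we have $\E e^{\lambda\Phi/10}\le\E e^{\lambda(Y+Y')/10}$, where
\[
Y=\max_h\sum_i(-\sigma_i-\lambda)a(h,z_i)-2\lambda\eta M,\qquad
Y'=\max_h\sum_i(\sigma_i-\lambda)a(h,z_i')-2\lambda\eta M'.
\]
Apply the Cauchy--Schwarz inequality, and then Lemma~\ref{lem:one} conditionally on the samples, with $s=1$ and the bag measures restricted to $W$. This gives $\E e^{\lambda\Phi/10}\le(30/\eta)^{5d/2}$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eprm}}

By \eqref{eq:lip}, Lemma~\ref{lem:unif} applies with $a=\ell$ and $W=\cX$, so that $M=m$. Take $\eta=\kappa/2$ and $\lambda=\epsilon/(8\kappa)\le1/8$. Every $h$ with $\er_S(h)\le\tau$ then satisfies
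\[
(1-\lambda)\big(\er_D(h)-\er_S(h)\big)\le2\lambda\tau+2\lambda\kappa+\frac{25d\ln(60/\kappa)+10\ln(1/\delta)}{\lambda m}\le\frac\epsilon2+\frac{3\epsilon}8,
\]
provided $C$ is large enough. This proves the first claim.

For the second, fix $h$ with $\er_D(h)\le L^*+\epsilon/4\le\kappa$. By \eqref{eq:chernoff} with $\lambda=\epsilon/(4\kappa)$, we have $\er_S(h_S)\le\er_S(h)\le L^*+3\epsilon/4$ with probability at least $1-\delta/2$. Now apply the first claim with parameters $\min\{1,\tau+3\epsilon/4\}$, $\epsilon/4$ and $\delta/2$. The sum of the first two lies in $[\kappa/2,\kappa]$, so only the constant $C$ changes.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Proof of Lemma~\ref{lem:trim}.}
By induction on the atoms, $0\le\rho\le p$ and $\rho([-1,u])\le\theta(1+u)$ for all $u\ge-1$. In particular, $\nu=p-\rho$ has mass at least $1-2\theta$. Let $u$ maximize $\psi$ on the support of $\nu$, and put $s=\psi(u)$.

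Since $\rho(u)<p(u)$, the definition of $\rho$ gives $\rho([-1,u])=\theta(1+u)$. Hence $\rho([u-t,u])\ge\theta t$ for all $t\in[0,1]$. As $\psi$ is nonnegative and 1-Lipschitz, $\min\{\psi(u'),s\}\ge(s-|u'-u|)_+$ for all $u'$. It follows that
\[
\int\min\{\psi,s\}\,d\rho\ge\int_0^s\rho([u-t,u])\,dt\ge\tfrac12\theta s^2 .
\]
Finally, $\psi\le s$ on the support of $\nu$, so
\[
(1-2\theta)\E_{\trim_\theta(p)}\psi\le\int\psi\,d\nu=\E_p\min\{\psi,s\}-\int\min\{\psi,s\}\,d\rho .
\]
The two displays prove the lemma.\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:multi}.}
Indices with $s_i=0$ contribute nothing. For $k\ge0$, let $I_k=\{i:2^{-k-1}<s_i\le2^{-k}\}$. Apply Lemma~\ref{lem:one} to $I_k$, with $M=|I_k|$, $s=2^{-k}$ and $\eta=4^{-k}/8$. Since $2\eta\le s_i^2$ on $I_k$, Jensen's inequality gives
\[
\E\max_h\sum_{i\in I_k}(\sigma_i-\lambda)a_i(h)\le\lambda\sum_{i\in I_k}s_i^2+\frac{25d}{2\lambda}\,2^{-k}\ln(240\cdot4^k).
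\]
Sum over $k$, and use $\frac{25}2\sum_{k\ge0}2^{-k}\ln(240\cdot4^k)=25\ln960<172$.\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:loo}.}
Let $A$ be the sum to be bounded. Put $K=K(S)$ and $\lambda=\frac1{40}\sqrt{d/(K+d)}\le\frac1{40}$. Since $K(S_{-i})\le K\le K(S_{-i})+1$ and $d\ge1$, we have $5\lambda\le\theta(S_{-i})\le10\lambda$.

For each $i$, apply Lemma~\ref{lem:trim} to $p_{S_{-i}}(B_i)$, $\theta(S_{-i})$ and $\psi=L(\cdot,y_i)$, and call the resulting level $s_i$. Put $a_i(h)=\min\{\ell(h,z_i),s_i\}$. These functions are determined by $S$, and by \eqref{eq:lip} they satisfy the hypothesis of Lemma~\ref{lem:multi}.

Let $J=\{i:\sigma_i=-1\}$, and let $h_J$ be the EPRM solution on $(z_i)_{i\in J}$. Define
\[
U=2\,\E\sum_{i\notin J}a_i(h_J),\qquad V=2\,\E\sum_{i\in J}a_i(h_J).
\]
Given $i\notin J$, the law of $h_J(B_i)$ is $p_{S_{-i}}(B_i)$. Summing Lemma~\ref{lem:trim} over $i$ therefore gives
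\begin{equation}\label{eq:A}
(1-20\lambda)A\le U-\frac{5\lambda}2\sum_is_i^2 .
\end{equation}
By the optimality of $h_J$ on its subsample,
\[
V\le2\,\E\sum_{i\in J}\ell(h_J,z_i)\le2\,\E\sum_{i\in J}\ell(h_S,z_i)=K .
\]
By Lemma~\ref{lem:multi},
\begin{equation}\label{eq:UV}
(1-\lambda)U-(1+\lambda)V=2\,\E\sum_i(\sigma_i-\lambda)a_i(h_J)\le2\lambda\sum_is_i^2+\frac{344d}\lambda .
\end{equation}
Multiply \eqref{eq:A} by $1-\lambda$ and substitute \eqref{eq:UV}. The coefficient of $\sum_is_i^2$ is nonpositive, because $\frac52(1-\lambda)\ge2$. Thus
\[
(1-21\lambda)A\le(1+\lambda)K+344d/\lambda .
\]
As $\lambda\le1/40$, we conclude that $A\le K+47\lambda K+725d/\lambda\le K+C\sqrt{d(K+d)}$.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
We follow \cite{acsz,mqz}. Fix $0<\lambda\le1/2$ and $h\in\cH$ with $\er_D(h)\le L^*+1/m$. For $n<t\le2n$ put $X_t=\ell(G_{S_{t-1}},z_t)$. We apply \eqref{eq:chernoff} three times, each with failure probability $\delta/3$, and write $\Lambda=\ln(3/\delta)$.

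First, $\E[X_t\mid S_{t-1}]=\er_D(G_{S_{t-1}})$, so
\[
(1-\lambda)\,n\,\er_D(\widehat G)\le\sum_tX_t+\Lambda/\lambda .
\]

Second, let $\mathcal G_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_{2n}$. These $\sigma$-fields grow as $t$ decreases. Since $G_S$ ignores the order of $S$, the variable $X_t$ is $\mathcal G_{t-1}$-measurable. Given $\mathcal G_t$, the example $z_t$ is uniform in the multiset. The bound of Lemma~\ref{lem:loo} is at most $(1+\lambda)K(S)+Cd/\lambda$, so
\[
\E[X_t\mid\mathcal G_t]\le\frac{1+\lambda}t\sum_{i\le t}\ell(h,z_i)+\frac{Cd}{\lambda t}.
\]
Put $c_i=\sum_{t=\max\{i,n+1\}}^{2n}1/t$. Applying \eqref{eq:chernoff} in reverse time gives
\[
\sum_tX_t\le(1+\lambda)^2\sum_{i\le2n}c_i\ell(h,z_i)+\frac{Cd+\Lambda}\lambda .
\]

Third, $0\le c_i\le1$ and $\sum_ic_i=n$, so $\sum_ic_i\ell(h,z_i)\le(1+\lambda)n\,\er_D(h)+\Lambda/\lambda$.

With $\Delta=(d+\ln(1/\delta))/m$, the three bounds give $\er_D(\widehat G)\le L^*+C\lambda L^*+C\Delta/\lambda$. Take $\lambda=\min\{1/2,\sqrt{\Delta/L^*}\}$, read as $1/2$ when $L^*=0$. The claim for convex losses follows from Jensen's inequality. Solving for $m$ gives Corollary~\ref{cor:main}.\qed

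\medskip\noindent\textbf{Sampling the subsamples.}
Suppose that each $p=p_S(B)$ is replaced by the empirical law $\widehat p$ of $m^2$ fresh draws, which we count as part of the predictor's randomness. Integrating the difference of the distribution functions shows that the Wasserstein distance satisfies $\E W_1(\widehat p,p)\le1/(2m)$.

In the proof of Lemma~\ref{lem:loo}, condition on the draws and take the signs independent of them. Since $\min\{\psi,s_i\}$ is 1-Lipschitz, the right side of \eqref{eq:A} increases by at most $\sum_iW_1(\widehat p_i,p_i)$, and nothing else changes. For samples of size at most $m$, this sum has mean at most $1/2$. So Lemma~\ref{lem:loo} and Theorem~\ref{thm:main} still hold.

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the following form of Fano's inequality. Let $v$ be uniform on a finite set. Suppose that an event has probability at least $1/2$ when $S\sim D_v^m$, and at most $q$ when $S\sim D_\circ^m$ independently of $v$. Data processing and the bound $\mathrm{KL}\le\chi^2$ give
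\begin{equation}\label{eq:fano}
m\max_v\chi^2(D_v\|D_\circ)\ge\tfrac12\ln(1/q)-\ln2 .
\end{equation}
In both parts below, $D_\circ$ is the distribution obtained by setting $\gamma=0$.

\medskip\noindent\textbf{Proof of part (a).}
Let $x_0,\dots,x_k$ be shattered, where $k=d-1$. Put $\beta=2\tau+8\epsilon\le1/2$ and $\gamma=8\epsilon/\beta$. For $v\in\{0,1\}^k$, define $D_v$ as follows. The bag $(x_0,\dots,x_0)$ has probability $1-\beta$ and proportion $0$. For $b\in[k]$, the bag $(x_b,\dots,x_b)$ has probability $\beta/k$. Its proportion is $v_b$ with probability $(1+\gamma)/2$, and $1-v_b$ otherwise. Then $L^*=\beta(1-\gamma)/2=\tau$.

A predictor with mean prediction $g_b$ on the $b$th bag has excess error at least $\frac{8\epsilon}k\sum_b|g_b-v_b|$. If the excess is at most $\epsilon$, rounding the $g_b$ recovers all but $k/4$ coordinates of $v$. Here $\chi^2(D_v\|D_\circ)=\beta\gamma^2$, and Hoeffding's inequality allows $q=e^{-k/8}$. So \eqref{eq:fano} gives $m\beta\gamma^2\ge k/16-\ln2$.

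The learner also distinguishes $v=(0,\dots,0)$ from $v=(1,\dots,1)$ with both error probabilities at most $\delta$. The Hellinger affinity of these two distributions is $1-\beta+\beta\sqrt{1-\gamma^2}\ge e^{-2\beta\gamma^2}$. Le Cam's inequality gives $2\delta\ge\frac12e^{-4m\beta\gamma^2}$, and so $m\beta\gamma^2\ge\frac1{12}\ln(1/\delta)$.

Together, the two bounds give $m\beta\gamma^2\ge c(d+\ln(1/\delta))$. Since $\beta\gamma^2\le32\epsilon^2/\kappa$, part (a) follows.\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:cycle}.}
The residual of $g$ on $B_{b,j}$ is
\[
e_{b,j}=g(B_{b,j})-\alpha=\alpha\big(g(x_{b,j-1})+g(x_{b,j})-1\big)+(1-2\alpha)g(o).
\]
Since $N$ is odd, $\sum_{j=1}^N(-1)^{j-1}e_{b,j}=g(o)-\alpha$. Hence $\Sigma_b:=g(o)+\sum_j|e_{b,j}|\ge\alpha$. The bag $(o,\dots,o)$ has probability at least $1/2\ge dw$, so
\[
\er_{D_v}(g)\ge w\sum_{b=1}^d\big(\Sigma_b-\gamma|e_{b,v_b}|\big).
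\]
Every summand is at least $(1-\gamma)\alpha$. Let $\widehat v_b$ maximize $|e_{b,j}|$ over $j$. If $\widehat v_b\ne v_b$, then $|e_{b,v_b}|\le\Sigma_b/2$, and the summand is at least $(1-\gamma/2)\alpha$.

On the other hand, $h_v$ errs only on the bags $B_{b,v_b}$, by exactly $\alpha$ on each. Since $w\alpha=\beta/d$, both claims follow.\qed

\medskip\noindent\textbf{Proof of part (b).}
Use the distributions of Section~\ref{sec:case}. Let $\beta_0=\max\{4\epsilon,\tau/2\}$. As $\kappa$ is small, there is an odd $N$ with $\beta=\alpha/(2N)\in[\beta_0,2\beta_0]$. Put $\gamma=\min\{1,8\epsilon/\beta\}$. If $\beta_0=4\epsilon$, then $\gamma=1$ and $L^*=0$. Otherwise $L^*\le\beta\le\tau$. In both cases
\[
\gamma\beta\ge4\epsilon,\qquad N\ge c/\kappa,\qquad\gamma\le C\epsilon/\kappa .
\]
By Lemma~\ref{lem:cycle}, excess error at most $\epsilon$ forces $\widehat v$ to agree with $v$ in at least $d/2$ coordinates. If $\widehat v$ is independent of a uniform $v\in[N]^d$, this has probability at most $q=2^dN^{-d/2}$. Also,
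\[
\chi^2(D_v\|D_\circ)=dw\gamma^2+2(dw\gamma)^2\le\gamma^2/N .
\]
So \eqref{eq:fano} gives $m\ge\frac{Nd}{4\gamma^2}\ln\frac N{64}\ge c\frac{\kappa}{\epsilon^2}d\ln\frac4\kappa$ for small enough $\kappa$. The term involving $\delta$ comes from part (a).\qed

\subsection{Proofs for Section~\ref{sec:instance}}

\textbf{Proof of Corollary~\ref{cor:pure}.}
Let $f_+\le1-y$ and $f_-\le y$ be the fractions of false positives and false negatives of $h$ in the bag. Since $f_+-f_-=h(B)-y$,
\[
f_++f_-=|f_+-f_-|+2\min\{f_+,f_-\}\le|h(B)-y|+2\min\{y,1-y\}.
\]
Take expectations and apply Theorem~\ref{thm:main}.\qed

\begin{lemma}\label{lem:anti}
Let $\xi_1,\dots,\xi_{2r}\in\{-1,0,1\}$ have $k$ nonzero entries. The entries in a uniformly random set of $r$ positions sum to zero with probability at most $(1+k)^{-c}$.
\end{lemma}

\begin{proof}
Assume $k\ge1$. By symmetry, assume that the number $a$ of entries equal to $1$ is at least $k/2$. If $a>3r/2$, every set of $r$ entries has positive sum. So assume $a\le3r/2$.

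Generate the random set by taking a uniform perfect matching of the positions and choosing one position from each pair. Let $R$ be the number of pairs with unequal entries. By Erd\H{o}s's theorem \cite{erdos}, a sum of $R$ nonzero reals with independent uniform signs takes any given value with probability at most $2^{-R}\binom R{\lfloor R/2\rfloor}\le(1+R)^{-1/2}$. This bounds our probability conditionally on the matching.

Expose $t=\lceil a/6\rceil$ pairs, each time taking an unmatched $1$ and revealing its partner. Before each step, fewer than $a/6$ pairs have been exposed. So an unmatched $1$ exists, and at least $r/2-a/6\ge r/4$ entries different from $1$ are unmatched. Each step thus yields an unequal pair with conditional probability at least $1/8$, and $R$ stochastically dominates $\mathrm{Bin}(t,1/8)$. Therefore
\[
\E(1+R)^{-1/2}\le\Big(\E\frac1{1+R}\Big)^{1/2}\le\min\Big\{\frac{15}{16},\frac8{t+1}\Big\}^{1/2}.
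\]
Since $t\ge k/12$, this is at most $(1+k)^{-c}$.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:local}.}
Generate the $i$th bag by drawing $2r$ points from its component and keeping a uniformly random half. Let $w_i$ be the fraction of these $2r$ points that lie in $W$. Put $\bar M=\sum_iw_i$ and $I=\{i:w_i>0\}$. Since $|I|\le2r\bar M$, the enlarged bags indexed by $I$ contain at most $4r^2\bar M$ points. By Sauer's lemma \cite{sauer}, the number of labelings of these points by $\cH$ is at most
\[
\big[e(1+4r^2\bar M/d)\big]^d\le\big[e(1+2r)^2(1+\bar M/d)\big]^d .
\]

Condition on the enlarged bags. Fix one such labeling, and let $k_i$ be its number of disagreements with $h^*$ in the $i$th enlarged bag. By Lemma~\ref{lem:anti} and the concavity of $\ln(1+k)$ on $[0,2r]$, it matches all proportions indexed by $I$ with probability at most
\[
\prod_{i\in I}(1+k_i)^{-c}\le\exp\Big(-c\ln(1+2r)\sum_{i\in I}\frac{k_i}{2r}\Big).
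\]
Take a union bound over the labelings, divide by $\ln(1+2r)\ge1$, and use $\ln(1+x)\le\sqrt x$. With probability at least $1-\delta/3$, every $h$ that matches all proportions satisfies
\begin{equation}\label{eq:insample}
\sum_i\mu_{B_i}(W\cap E_h)\le\sum_{i\in I}\frac{k_i}r\le C\Big(d+\sqrt{d\bar M}+\ln\frac3\delta\Big).
\end{equation}

By \eqref{eq:chernoff}, $\bar M\le2nP(W)+\ln(3/\delta)$ with probability at least $1-\delta/3$. Now apply Lemma~\ref{lem:unif} with $a(h,z)=\mu_B(W\cap E_h)$, $\lambda=1/2$, $\eta=1/6000$ and failure probability $\delta/3$. There $M\le2\bar M$ and $\E M=nP(W)$, so for all $h$,
\[
nP(W\cap E_h)\le3\sum_i\mu_{B_i}(W\cap E_h)+\frac{nP(W)}{600}+C\Big(d+\ln\frac3\delta\Big).
\]
Substitute \eqref{eq:insample} and use $3C\sqrt{d\bar M}\le\bar M/1200+C'd$. The bound on $\bar M$ completes the proof.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:instance}.}
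We use the subsamples of \cite{hanneke}. Let $|S|$ be a power of $4$, and let $T$ be another sample labeled by $h^*$. Define a list $\mathcal L(S;T)$ recursively. If $|S|=1$, it consists of $h_{S\cup T}$. Otherwise split $S$ into quarters $S^0,S^1,S^2,S^3$, and concatenate the three lists
\[
\mathcal L_j=\mathcal L\Big(S^0;\ T\cup\bigcup_{i\in\{1,2,3\}\setminus\{j\}}S^i\Big),\qquad j=1,2,3 .
\]
Every member of $\mathcal L(S;T)$ matches all proportions in $T$. Let $W$ be the set of instances on which at least half of $\mathcal L(S;T)$ errs. Put $\Gamma=d+\ln(1/\delta)$ and $C_1=300C_0$. We show by induction that, for every fixed $T$ and every $\delta$, we have $P(W)\le C_1\Gamma/|S|$ with probability at least $1-\delta$. The case $|S|=1$ is trivial.

Let $W_j$ be the corresponding set for $\mathcal L_j$. It is independent of $S^j$, and every member of the other two lists matches $S^j$. For each $j$, apply the induction hypothesis to $\mathcal L_j$ conditionally on $S^1,S^2,S^3$, and apply Lemma~\ref{lem:local} to $S^j$ conditionally on $W_j$. Give each of these six events failure probability $\delta/6$. Since $d+\ln(6/\delta)\le3\Gamma$, with probability at least $1-\delta$,
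\[
P(W_j\cap E_h)\le\Big(\frac{C_1}{300}+C_0\Big)\frac{12\Gamma}{|S|}=\frac{24C_0\Gamma}{|S|}
\]
for all $j$ and all $h$ in the two lists other than $\mathcal L_j$.

Every $x\in W$ lies in some $W_j$. If $x\in W\cap W_j$, then at least a quarter of the members of the other two lists err at $x$. Averaging over those members gives $P(W\cap W_j)\le96C_0\Gamma/|S|$. Hence $P(W)\le288C_0\Gamma/|S|\le C_1\Gamma/|S|$, which completes the induction.

Let $\widehat g$ be the majority vote of $\mathcal L(S;\emptyset)$, where $S$ is the longest prefix of the training set whose length is a power of $4$. This proves the upper bound.

For optimality, take $\tau=0$ in the proof of Theorem~\ref{thm:lower}(a). Those distributions are realizable mixtures of point-mass components, and on them instance error equals proportion error.\qed

\end{document}
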